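# A short convergence proof for inexact inverse iteration applied to the generalised nonsymmetric eigenproblem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Freitag and Spence established linear and quadratic convergence rates for inexact inverse iteration at a simple finite eigenvalue of $Ax=\lambda Mx$. Their theorem allows $A$ and $M$ to be nonsymmetric and singular, and imposes explicit conditions on the starting vector, the shifts and the inner residuals. We give a short, self-contained proof of it, with the same constants and a weaker condition on variable shifts. The proof writes the inner system at the eigenvalue rather than at the shift, and applies the triangle inequality twice. It needs no Schur form, Sylvester equation, block diagonalisation or inverse of a shifted matrix. Under the same hypotheses it also bounds the angle to the eigenvector, even for singular $M$.

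**Key words.** Inexact inverse iteration, nonsymmetric generalised eigenproblem, convergence rate

**AMS subject classifications.** Primary 65F15. Secondary 15A18, 65F50.

## 1. Introduction

Let $A,M\in\mathbb C^{n\times n}$ with $n\ge2$, and let $\lambda_1$ be a simple finite eigenvalue of

$$Ax=\lambda Mx,\qquad x\neq0. \tag{1.1}$$

A step of inexact inverse iteration replaces an approximate eigenvector $x$ by a multiple of a vector $y$ with

$$(A-\sigma M)y=Mx-d. \tag{1.2}$$

The shift $\sigma$ approximates $\lambda_1$, and $d$ is the residual left by the inner solver. Our subject is the theorem of Freitag and Spence [5, Theorem 3.4], which gives conditions on $\sigma$ and $d$ for linear and for quadratic convergence.

For symmetric matrices the method was analysed by orthogonal splittings in [10] and [1]. Golub and Ye [6] and Berns-Müller and Spence [2] treated nonsymmetric problems by eigenvector expansions, so their bounds involve the conditioning of an eigenvector basis. An approach through Newton's method, for a particular shift update, appears in [4]. Later work covers subspace iteration [8, 9, 14] and nonlinear eigenproblems [13]. Yserentant [15] gives a short proof for a related iteration for selfadjoint problems. The recent analysis of Grigori, Park and Simunec [7] concerns exact solves with $M=I$, and starts from a block diagonalisation.

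The theorem in [5] requires neither diagonalisability nor a nonsingular $M$. Its proof begins with the generalised Schur decomposition and uses Stewart's theorem on generalised Sylvester equations [11] to reach a block diagonal form. It then expands successive iterates in the resulting basis, inverts the shifted trailing block, and estimates that inverse by perturbing the separation.

In this paper we show that these constructions can be dispensed with. We write (1.2) as

$$(A-\lambda_1M)y+(\lambda_1-\sigma)My=Mx-d. \tag{1.3}$$

The left eigenvector annihilates the first term, which gives a lower bound for the wanted part of $y$. After an orthogonal projection the first term dominates the second, which gives an upper bound for the unwanted part. The theorem follows from the quotient of these bounds.

The convergence measure and the form of the one step bound come from [5], which builds on [2]. The two maps that we apply to (1.3) also occur there, as the block rows of a transformation matrix. Bounding an error by a residual divided by a separation is classical [3, 12]. Our contribution is to define the two maps directly and to apply them to (1.3), so that the complementary invariant subspace is never needed.

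Section 2 sets up the notation, and section 3 states and proves the theorem. Section 4 checks that our statement contains that of [5] and records a further consequence. All norms are 2-norms.

## 2. Preliminaries on the generalised eigenproblem

That $\lambda_1$ is simple and finite means that it is a simple zero of $\det(A-zM)$. Let $x_1$ and $u_1$ be right and left eigenvectors:

$$(A-\lambda_1M)x_1=0,\qquad u_1^H(A-\lambda_1M)=0.$$

As is well known, both are unique up to scaling and $u_1^HMx_1\neq0$. Indeed, the derivative of the determinant at $\lambda_1$ is $-\operatorname{tr}(\operatorname{adj}(A-\lambda_1M)M)\ne0$. Hence $A-\lambda_1M$ has rank $n-1$, its adjugate is a multiple of $x_1u_1^H$, and $\operatorname{tr}(x_1u_1^HM)\neq0$. We scale $u_1$ so that

$$|u_1^HMx_1|=\|Mx_1\|,\qquad\text{which implies}\quad\|u_1\|\ge1. \tag{2.1}$$

Let $P$ be the orthogonal projector onto $(Mx_1)^\perp$, and define

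$$c(x):=|u_1^HMx|,\qquad s(x):=\|PMx\|,\qquad r(x):=\|P(A-\lambda_1M)x\|. \tag{2.2}$$

The separation of $\lambda_1$ from the rest of the problem is

$$\operatorname{sep}:=\min\{r(z):\ z\perp x_1,\ \|z\|=1\}.$$

It is positive. If $r(z)=0$, then $(A-\lambda_1M)z=\xi Mx_1$ for some scalar $\xi$. Multiplying by $u_1^H$ gives $\xi=0$, so $z$ is a multiple of $x_1$.

Adding a multiple of $x_1$ to a vector changes neither $s$ nor $r$. Thus, if $z$ is the component of $y$ orthogonal to $x_1$, then

$$s(y)\le\|PM\|\,\|z\|\qquad\text{and}\qquad r(y)\ge\operatorname{sep}\,\|z\|. \tag{2.3}$$

We may therefore fix a constant $\kappa>0$ such that

$$s(y)\le\kappa\,r(y)\qquad\text{for all }y\in\mathbb C^n. \tag{2.4}$$

By (2.3), any positive $\kappa\ge\|PM\|/\operatorname{sep}$ will do. The theorem of [5] corresponds to $\kappa=\|PM\|/\operatorname{sep}$.

## 3. Inexact inverse iteration

**Algorithm 3.1** (Inexact inverse iteration). *Given $x^{(0)}$, for $i=0,1,2,\dots$*

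1. *Choose a shift $\sigma^{(i)}$.*
2. *Compute $y^{(i)}$ with a small residual $d^{(i)}:=Mx^{(i)}-(A-\sigma^{(i)}M)y^{(i)}$.*
3. *Let $x^{(i+1)}$ be any nonzero scalar multiple of $y^{(i)}$.*

We omit the eigenvalue estimate and the stopping test, which play no part in the analysis. Tolerances will be imposed directly on $\|d^{(i)}\|$.

### 3.1. The convergence measure

We regard $c$ and $s$ as an unnormalised cosine and sine. For $c(x)>0$ the generalised tangent is

$$T(x):=\frac{s(x)}{c(x)}.$$

It does not depend on the scaling of $x$. We write $c^{(i)}$, $s^{(i)}$ and $T^{(i)}$ for the values at $x^{(i)}$.

### 3.2. A bound for one step

**Lemma 3.2.** *Let (1.2) hold with $c(x)>0$ and $\|u_1\|\,\|d\|\le\beta c(x)$, where $0\le\beta<1$. Then $c(y)>0$. If also $\theta:=\kappa|\lambda_1-\sigma|<1$, then*

$$T(y)\le\frac{\kappa\,r(y)}{c(y)}\le\frac{\theta}{1-\theta}\cdot\frac{s(x)+\|d\|}{(1-\beta)\,c(x)}. \tag{3.1}$$

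*Proof.* Multiplying (1.3) by $u_1^H$ gives

$$|\lambda_1-\sigma|\,c(y)=|u_1^H(Mx-d)|\ge(1-\beta)\,c(x)>0.$$

Multiplying (1.3) by $P$ and using (2.4) gives

$$(1-\theta)\,r(y)\le r(y)-|\lambda_1-\sigma|\,s(y)\le\|P(Mx-d)\|\le s(x)+\|d\|.$$

Divide the second estimate by the first and multiply by $\theta/(1-\theta)$. This proves the right-hand inequality in (3.1), and the left-hand one is (2.4). ∎

### 3.3. Convergence rates

We consider two conditions on the inner solves, with constants $0\le\beta<1$ and $\eta>0$:

$$\|u_1\|\,\|d^{(i)}\|\le\beta\,c^{(i)}, \tag{3.2}$$

$$\|d^{(i)}\|\le\eta\,s^{(i)}. \tag{3.3}$$

The first corresponds to a fixed tolerance and the second to a decreasing one.

**Theorem 3.3** (Convergence of Algorithm 3.1). *Let $\lambda_1$ be a simple finite eigenvalue of (1.1), and let $\kappa$ satisfy (2.4). Suppose that $c^{(0)}>0$ and that (3.2) holds for all $i$. Then $c^{(i)}>0$ for all $i$, and the following statements hold.*

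1. *Suppose that $2\beta<1-T^{(0)}$ and, for all $i$,*

$$\kappa|\lambda_1-\sigma^{(i)}|\le\frac{T^{(i)}}{1+T^{(i)}}. \tag{3.4}$$

*Then, for all $i$,*

$$T^{(i+1)}\le\mu T^{(i)}\le\mu^{i+1}T^{(0)},\qquad\mu:=\frac{T^{(0)}+\beta}{1-\beta}<1.$$

*At every step at which (3.3) also holds,*

$$T^{(i+1)}\le\frac{1+\eta}{1-\beta}\,\big(T^{(i)}\big)^2.$$

2. *Suppose that $\delta>0$ and that, for all $i$, condition (3.3) holds and*

$$\kappa|\lambda_1-\sigma^{(i)}|\le\frac{1-\beta}{2-\beta+\eta+\delta}. \tag{3.5}$$

*Then, for all $i$,*

$$T^{(i+1)}\le\mu T^{(i)}\le\mu^{i+1}T^{(0)},\qquad\mu:=\frac{1+\eta}{1+\eta+\delta}<1.$$

*Proof.* Lemma 3.2 and induction give $c^{(i)}>0$. Both shift conditions have the form $\theta\le k/(1+k)$, with $k=T^{(i)}$ in part 1 and $k=(1-\beta)/(1+\eta+\delta)$ in part 2. Hence $\theta<1$ and $\theta/(1-\theta)\le k$, and (3.1) yields

$$T^{(i+1)}\le\frac{k}{1-\beta}\left(T^{(i)}+\frac{\|d^{(i)}\|}{c^{(i)}}\right). \tag{3.6}$$

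Under (3.3) the bracket is at most $(1+\eta)T^{(i)}$. Inserting the two values of $k$ proves the quadratic bound and part 2.

By (3.2) and $\|u_1\|\ge1$, the bracket is always at most $T^{(i)}+\beta$. So in part 1, $T^{(i)}\le T^{(0)}$ implies $T^{(i+1)}\le\mu T^{(i)}\le T^{(0)}$, and the linear bound follows by induction. ∎

## 4. Further results

The proof is now complete. We first translate the notation of [5], to confirm that nothing in its theorem has been lost.

### 4.1. The formulation of Freitag and Spence

The symbols in [5, Theorem 3.4] are defined as follows. Unitary matrices $Q=[q_1\ \ Q_2]$ and $Z=[x_1\ \ Z_2]$ satisfy

$$Q^HAZ=\begin{bmatrix}t_{11}&t_{12}^H\\0&T_{22}\end{bmatrix},\qquad Q^HMZ=\begin{bmatrix}s_{11}&s_{12}^H\\0&S_{22}\end{bmatrix},\qquad\lambda_1=\frac{t_{11}}{s_{11}}.$$

The matrices $U=QG$ and $X=ZH$ satisfy

$$U^{-1}AX=\operatorname{diag}(t_{11},T_{22}),\qquad U^{-1}MX=\operatorname{diag}(s_{11},S_{22}),$$

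where $G$ and $H$ differ from the identity only in the off-diagonal entries of the first row. The left eigenvector is $u_1^H=e_1^HU^{-1}$, and the iterates are written as

$$x^{(i)}=\alpha^{(i)}X\begin{bmatrix}q^{(i)}\\p^{(i)}\end{bmatrix},\qquad\alpha^{(i)}=\|U^{-1}Mx^{(i)}\|.$$

The convergence measure is $\|S_{22}p^{(i)}\|/|s_{11}q^{(i)}|$, and the separation is the smallest singular value of $T_{22}-\lambda_1S_{22}$.

These definitions give $Mx_1=s_{11}q_1$ and $u_1^HMx_1=s_{11}$. Thus $P=Q_2Q_2^H$, and $u_1$ has the scaling (2.1). The identities

$$Q_2^HMZ=[0\ \ S_{22}],\qquad Q_2^H(A-\lambda_1M)Z=[0\ \ T_{22}-\lambda_1S_{22}]$$

show that $\|S_{22}\|=\|PM\|$ and that the two separations agree. The last $n-1$ rows of $U^{-1}=G^{-1}Q^H$ form $Q_2^H$, so

$$\begin{bmatrix}u_1^HMx^{(i)}\\Q_2^HMx^{(i)}\end{bmatrix}=U^{-1}Mx^{(i)}=\alpha^{(i)}\begin{bmatrix}s_{11}q^{(i)}\\S_{22}p^{(i)}\end{bmatrix}.$$

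Taking norms,

$$c^{(i)}=\alpha^{(i)}|s_{11}q^{(i)}|,\qquad s^{(i)}=\alpha^{(i)}\|S_{22}p^{(i)}\|,\qquad\alpha^{(i)}=\sqrt{(c^{(i)})^2+(s^{(i)})^2}.$$

In particular, the two convergence measures are equal.

Now take $\kappa=\|S_{22}\|/\operatorname{sep}$. In [5] the inner solves satisfy $\|d^{(i)}\|\le\tau^{(i)}\|Mx^{(i)}\|$, and the hypotheses translate as follows.

- The starting condition $0<\|S_{22}p^{(0)}\|<1$ gives $c^{(0)}>0$ and $\kappa>0$.
- The condition $\tau^{(i)}<\beta\alpha^{(i)}|s_{11}q^{(i)}|/(\|u_1\|\,\|Mx^{(i)}\|)$, which is [5, (3.9)] and is assumed in both parts, gives (3.2).
- The condition $\tau^{(i)}<\eta\alpha^{(i)}\|S_{22}p^{(i)}\|/\|Mx^{(i)}\|$ gives (3.3).
- The shift condition [5, (3.17)] is $\kappa|\lambda_1-\sigma^{(i)}|<\frac12\|S_{22}p^{(i)}\|$. It gives (3.4), because
$$\frac12\|S_{22}p^{(i)}\|=\frac{s^{(i)}}{2\alpha^{(i)}}\le\frac{s^{(i)}}{c^{(i)}+s^{(i)}}=\frac{T^{(i)}}{1+T^{(i)}}.$$
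- The shift condition [5, (3.18)] is (3.5) with strict inequality.

The restriction $2\beta<1-T^{(0)}$ in part 1 is the same in both statements. Hence Theorem 3.3 contains every assertion of [5, Theorem 3.4], with the constants obtained in its proof. The bounds stated there for large $i$ hold from the first step. Moreover, (3.4) enlarges the admissible distance of a variable shift from $\lambda_1$ by the factor $2\alpha^{(i)}/(c^{(i)}+s^{(i)})\ge\sqrt2$.

### 4.2. Convergence of the eigenvector

If $M$ is singular, a small tangent does not by itself imply a small angle, since $T(x_1+v)=0$ whenever $Mv=0$. The middle term of (3.1) supplies the missing information.

**Corollary 4.1.** *Under the hypotheses of either part of Theorem 3.3, and with the corresponding $\mu$,*

$$\sin\angle(x^{(i)},x_1)\le\frac{\|M^Hu_1\|}{\kappa\operatorname{sep}}\,\mu^iT^{(0)}\qquad\text{for all }i\ge1.$$

*Proof.* The proof of Theorem 3.3 estimates the right-hand side of (3.1), so it also shows that $\kappa\,r(x^{(i)})/c^{(i)}\le\mu^iT^{(0)}$ for $i\ge1$. By (2.3),

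$$\sin\angle(x^{(i)},x_1)\le\frac{r(x^{(i)})}{\operatorname{sep}\,\|x^{(i)}\|}.$$

Finally, $c^{(i)}\le\|M^Hu_1\|\,\|x^{(i)}\|$. ∎

**Example 4.2.** The constant $\kappa$ can be much smaller than the one used in [5]. Let $A=\operatorname{diag}(0,1,N)$ and $M=\operatorname{diag}(1,1,N)$ with $N\ge1$, and let $\lambda_1=0$. Then $s=r$, so $\kappa=1$ satisfies (2.4), whereas $\|PM\|/\operatorname{sep}=N$.

With $\kappa=1$ the bound (3.1) is attained. For $0<\sigma<1$, $t>0$ and $x=(1,t,0)^T$, an exact solve gives $y=(-1/\sigma,\ t/(1-\sigma),\ 0)^T$. Hence $T(y)=\frac{\sigma}{1-\sigma}T(x)$, which is equality in (3.1) with $\beta=0$.

## References

[1] J. Berns-Müller, I. G. Graham, and A. Spence, *Inexact inverse iteration for symmetric matrices*, Linear Algebra Appl., 416 (2006), pp. 389–413.

[2] J. Berns-Müller and A. Spence, *Inexact inverse iteration with variable shift for nonsymmetric generalized eigenvalue problems*, SIAM J. Matrix Anal. Appl., 28 (2006), pp. 1069–1082.

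[3] C. Davis and W. M. Kahan, *The rotation of eigenvectors by a perturbation. III*, SIAM J. Numer. Anal., 7 (1970), pp. 1–46.

[4] M. A. Freitag and A. Spence, *Convergence rates for inexact inverse iteration with application to preconditioned iterative solves*, BIT, 47 (2007), pp. 27–44.

[5] M. A. Freitag and A. Spence, *Convergence theory for inexact inverse iteration applied to the generalised nonsymmetric eigenproblem*, Electron. Trans. Numer. Anal., 28 (2007), pp. 40–64.

[6] G. H. Golub and Q. Ye, *Inexact inverse iteration for generalized eigenvalue problems*, BIT, 40 (2000), pp. 671–684.

[7] L. Grigori, T. Park, and I. Simunec, *Randomized Jacobi-Davidson method*, arXiv:2609.29651, 2026.

[8] R. Nasser and M. Sadkane, *Convergence and preconditioning of inexact inverse subspace iteration for generalized eigenvalue problems*, Comput. Methods Appl. Math., 20 (2020), doi:10.1515/cmam-2018-0212.

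[9] M. Robbé, M. Sadkane, and A. Spence, *Inexact inverse subspace iteration with preconditioning applied to non-Hermitian eigenvalue problems*, SIAM J. Matrix Anal. Appl., 31 (2009), pp. 92–113.

[10] P. Smit and M. H. C. Paardekooper, *The effects of inexact solvers in algorithms for symmetric eigenvalue problems*, Linear Algebra Appl., 287 (1999), pp. 337–357.

[11] G. W. Stewart, *On the sensitivity of the eigenvalue problem $Ax=\lambda Bx$*, SIAM J. Numer. Anal., 9 (1972), pp. 669–686.

[12] G. W. Stewart and J.-G. Sun, *Matrix Perturbation Theory*, Academic Press, Boston, 1990.

[13] D. B. Szyld and F. Xue, *Local convergence analysis of several inexact Newton-type algorithms for general nonlinear eigenvalue problems*, Numer. Math., 123 (2013), pp. 333–362.

[14] Q. Ye and P. Zhang, *Inexact inverse subspace iteration for generalized eigenvalue problems*, Linear Algebra Appl., 434 (2011), pp. 1697–1715.

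[15] H. Yserentant, *A note on approximate inverse iteration*, arXiv:1611.04141, 2016.
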